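# THE RANGE OF VALIDITY OF HIGHER-ORDER SUFFICIENT CONDITIONS FOR EFFICIENCY IN SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luu's sufficient conditions for strict local Pareto minima, stated with Ginchev derivatives, assume a finite-dimensional space. We determine how far this assumption can be relaxed. In an infinite-dimensional separable Banach space, the feasible sets on which the conditions are valid at every point are, up to homeomorphism, exactly the separable metrizable spaces that are countable unions of closed finite-dimensional sets. The answer is the same if one only asks that the second derivative test be valid for cubic polynomials. We also characterize, up to homeomorphism, the possible sets of points of validity. In $\ell_p$, $1<p<\infty$, we construct an arc on which the derivative test of even order $k$ is valid everywhere if $k<2p$ and nowhere if $k\geqslant 2p$.

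*2020 Mathematics Subject Classification:* 90C46, 90C29, 90C48, 54F45.

*Keywords:* Strict local Pareto minimum of order $n$, Ginchev derivatives, strongly countable-dimensional space, polynomials on Banach spaces.

## 1. Introduction

Let $X$ be a real separable Banach space and $C\subset X$. Suppose that $f:X\to Y$ and $g:X\to Z$ take values in normed spaces, that $S\subset Z$ is a closed convex cone, and that $Y$ is ordered by a closed convex cone $Q$. We study the program

$$\text{(MP)}\qquad \min f(x)\quad\text{subject to}\quad -g(x)\in S,\quad x\in C,$$

with feasible set $M=\{x\in C:-g(x)\in S\}$.

Ginchev [6] obtained optimality conditions of every order for nonsmooth functions by means of directional derivatives of Hadamard type; Ivanov [7] developed a related approach. Jiménez [8] defined strict local Pareto minima of order $n$. Sufficient conditions for such minima in terms of Ginchev derivatives were proved by Luu and Kien [11] for a set constraint, and by Luu [10, Theorems 4.1 and 4.2] for Problem (MP). Luu's necessary conditions are stated in any normed space, but his sufficient conditions assume $\dim X<\infty$. His proof of Theorem 4.2 appeals to the finite dimension of $C$. This suggests asking whether it is really the constraint set that must be finite-dimensional, and in what sense.

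Some restriction is needed. Maurer and Zowe [13] showed that the usual finite-dimensional sufficient conditions fail in general, and replaced them by uniform ones. Other familiar remedies are Legendre forms [3], weak tangent cones [4] and compactness assumptions on difference quotients [15]; see [12] for recent directional conditions in Asplund spaces. These works supply hypotheses under which optimality conditions hold. To our knowledge, the class of feasible sets on which the conditions of [10] hold unchanged has not been determined.

Our aim is to determine this class up to homeomorphism. Section 2 collects definitions and known facts. Section 3 characterizes validity at one point, both for nonsmooth objectives and for classical derivative tests, and finds the threshold $k=2p$ in $\ell_p$. Section 4 proves that the points of validity are covered by countably many relatively closed finite-dimensional subsets of $M$. Section 5 contains the main construction. It shows that, when $X$ is infinite-dimensional, the topological restrictions found in Section 4 are the only ones.

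## 2. Preliminaries

The Ginchev derivatives of $f$ at $\bar x$ in a direction $v$ are

$$f^{(0)}(\bar x;v)=\lim_{t\downarrow0,\,u\to v}f(\bar x+tu),$$

$$f^{(k)}(\bar x;v)=\lim_{t\downarrow0,\,u\to v}\frac{k!}{t^k}\Big[f(\bar x+tu)-\sum_{j=0}^{k-1}\frac{t^j}{j!}f^{(j)}(\bar x;v)\Big].$$

For a real function, lower limits in place of limits give the lower derivatives $f^{(k)}_-$.

A point $\bar x\in M$ is a *weak local minimum* if $f(x)-f(\bar x)\notin-\operatorname{int}Q$ for all $x\in M$ near $\bar x$. It is a *strict local Pareto minimum of order $n$* if, for some $\alpha>0$,

$$\operatorname{dist}(f(x)-f(\bar x),-Q)\geqslant\alpha\|x-\bar x\|^n\quad\text{for all }x\in M\text{ near }\bar x.$$

The contingent cone $K_M(\bar x)$ consists of the limits of sequences $(x_m-\bar x)/t_m$ with $x_m\in M$ and $t_m\downarrow0$.

The two conditions used in [10] are the following. In the second, $Y=\mathbb R^r$, $Q=\mathbb R^r_+$, and $f_i$ is some component of $f$.

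$(A_k)$ $\quad f^{(0)}(\bar x;v)=f(\bar x)$, $\ f^{(j)}(\bar x;v)=0$ for $0<j<k$, and $f^{(k)}(\bar x;v)\notin-Q$.

$(B_k)$ $\quad f^{(0)}_{i,-}(\bar x;v)\geqslant f_i(\bar x)$, $\ f^{(j)}_{i,-}(\bar x;v)\geqslant0$ for $0<j<k$, and $f^{(k)}_{i,-}(\bar x;v)>0$.

We say that *the directional conditions are valid at $\bar x\in M$* if the following holds for all $Y,Q,f,n$: whenever each nonzero $v\in K_M(\bar x)$ satisfies $(A_k)$ or $(B_k)$ for some $1\leqslant k\leqslant n$, the point $\bar x$ is a strict local Pareto minimum of order $n$.

In [10] the conditions are imposed on the cone

$$K_C(\bar x)\cap\{v:-dg(\bar x;v)\in\overline{\operatorname{cone}}(S+g(\bar x))\},$$

where $dg$ is the Hadamard directional derivative. This cone contains $K_M(\bar x)$, and our counterexamples satisfy the conditions in every nonzero direction of $X$. All results below therefore apply equally with either cone.

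We also consider a much more modest requirement. Let $k\geqslant2$ be even. A function $f:X\to\mathbb R$ satisfies the *derivative test of order $k$* at $\bar x$ if

$(T_k)$ $\quad f(\bar x+x)=f(\bar x)+P(x)+o(\|x\|^k)$, where $P$ is a continuous $k$-homogeneous polynomial and $P(v)>0$ for all $v\ne0$.

Then $(A_k)$ and $(B_k)$ hold for every $v\neq0$, with $Q=\mathbb R_+$ and $f^{(k)}(\bar x;v)=k!P(v)$. We say that $(T_k)$ is *valid at $\bar x\in M$* if every such $f$ has a local minimum on $M$ at $\bar x$.

A *secant sequence* at $\bar x$ is a sequence

$$v_m=\frac{x_m-\bar x}{t_m},\qquad x_m\in M\setminus\{\bar x\},\qquad t_m=\|x_m-\bar x\|\to0.$$

Let $G(M)$ be the set of points of $M$ at which every secant sequence has a norm convergent subsequence. Let $W(M)$ be the set of points at which every secant sequence has a subsequence converging weakly to a nonzero vector. Then $G(M)\subset W(M)$, and $G(M)$ contains all isolated points of $M$.

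For topological spaces, *finite-dimensional* refers to covering dimension. A separable metrizable space is *strongly countable-dimensional* if it is a countable union of closed finite-dimensional subsets. An $F_{\sigma\delta}$ set is a countable intersection of countable unions of closed sets. On $\mathbb R^N$ we use the maximum norm $|\cdot|$.

We shall use the following known facts.

**(F1)** Every infinite-dimensional Banach space contains a normalized basic sequence, and the coefficient functionals of such a sequence are uniformly bounded. If a sequence of unit vectors has no subsequence converging weakly to a nonzero vector, then the set of its terms contains a basic sequence (Kadec–Pełczyński and Eberlein–Šmulian). See [1, Chapter 1, in particular Theorem 1.5.6].

**(F2)** Let $1<p<\infty$. A weakly null sequence in $\ell_p$ that is bounded away from zero has a subsequence which is equivalent to the unit vector basis and has complemented closed span [1, Proposition 2.1.3].

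**(F3)** Continuous real polynomials of degree less than $p$ on $\ell_p$ are weakly sequentially continuous [14].

**(F4)** A separable metrizable space is finite-dimensional if and only if it embeds in some $\mathbb R^N$. In a separable metrizable space, a finite union of closed finite-dimensional sets is finite-dimensional [5]. Every separable metrizable space embeds in $\mathbb R^{\mathbb N}$, and embeds as a closed set if it is completely metrizable [9, Section 4].

**(F5)** For $0<\alpha<1$ and $N\geqslant1$ there are $N'$, $L$ and a map $\xi:\mathbb R^N\to\mathbb R^{N'}$ with $|y-z|^\alpha\leqslant|\xi(y)-\xi(z)|\leqslant L|y-z|^\alpha$ for all $y,z$ (Assouad [2]).

## 3. Validity of higher-order sufficient conditions at a point

For nonsmooth objectives there is no intermediate case. Either the conclusions of [10] hold in full, or Ginchev derivatives in nonzero directions cannot certify even weak minimality.

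**Theorem 3.1.** *Let $\bar x\in M$.*

(i) *If $\bar x\in G(M)$, the directional conditions are valid at $\bar x$.*

(ii) *Suppose that $\bar x\notin G(M)$ and $\operatorname{int}Q\neq\emptyset$. For every $f:X\to Y$ there is $\tilde f:X\to Y$ with $\tilde f(\bar x)=f(\bar x)$ such that $\bar x$ is not a weak local minimum of $\tilde f$ on $M$, although for each $v\ne0$*

$$\tilde f(\bar x+tu)=f(\bar x+tu)\quad\text{for all small }t>0\text{ and all }u\text{ near }v.\tag{3.1}$$

*If $f$ is Lipschitz near $\bar x$, so is $\tilde f$.*

*In particular, the directional conditions are valid at $\bar x$ if and only if $\bar x\in G(M)$.*

*Proof.* (i) If $\bar x$ is not a strict local Pareto minimum of order $n$, there is a secant sequence with $\operatorname{dist}(f(x_m)-f(\bar x),-Q)=o(t_m^n)$. We may assume that $v_m\to v\in K_M(\bar x)\setminus\{0\}$. Let $k\leqslant n$. Under $(A_k)$ we would have

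$$f^{(k)}(\bar x;v)=\lim_m k!\,t_m^{-k}(f(x_m)-f(\bar x))\in-Q.$$

Under $(B_k)$ we would have

$$f^{(k)}_{i,-}(\bar x;v)\leqslant\liminf_m k!\,t_m^{-k}(f_i(x_m)-f_i(\bar x))\leqslant0.$$

Thus $v$ satisfies neither condition.

(ii) Some secant sequence is not totally bounded. Passing to a subsequence, we have $\|v_m-v_l\|\geqslant6\varepsilon$ for $m\ne l$, where $0<\varepsilon\leqslant1/3$. Let $U_m$ be the open ball with centre $x_m$ and radius $\varepsilon t_m$. For $x\in U_m$,

$$\Big\|\frac{x-\bar x}{\|x-\bar x\|}-v_m\Big\|<2\varepsilon,$$

so these balls are disjoint. Fix $q_0\in\operatorname{int}Q$ and set

$$\tilde f(x)=f(x)+\sum_m\max\Big\{0,1-\frac{\|x-x_m\|}{\varepsilon t_m}\Big\}\big(f(\bar x)-f(x_m)-t_mq_0\big).$$

Then $\tilde f(\bar x)=f(\bar x)$ and $\tilde f(x_m)-\tilde f(\bar x)=-t_mq_0\in-\operatorname{int}Q$.

Let $v\ne0$. If $u/\|u\|$ is within $\varepsilon$ of $v/\|v\|$ and $\bar x+tu\in U_m$ with $t>0$, then $\|v_m-v/\|v\|\|<3\varepsilon$. At most one $m$ has this property, and the corresponding ball is at positive distance from $\bar x$. This gives (3.1).

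If $f$ is Lipschitz near $\bar x$, the summands have uniformly bounded Lipschitz constants. At most one of them is nonzero at any point, so their sum is Lipschitz.

For the last assertion, apply (ii) to $f(x)=\|x-\bar x\|^n$ and $Q=\mathbb R_+$. $\square$

For the second derivative test, $W(M)$ takes the place of $G(M)$.

**Theorem 3.2.** *Let $\bar x\in M$.*

(i) *If $\bar x\in W(M)$, then $(T_2)$ implies that $\bar x$ is a strict local minimum of order $2$ on $M$.*

(ii) *If $\bar x\notin W(M)$, then for every even $k\geqslant2$ there is a continuous polynomial of degree $k+1$ which satisfies $(T_k)$ at $\bar x$ and has no local minimum on $M$ there.*

*Proof.* (i) Otherwise there is a secant sequence with $\limsup_m P(v_m)\leqslant0$, and we may assume that it converges weakly to some $v\ne0$. A nonnegative continuous quadratic form is convex, hence weakly lower semicontinuous. So $P(v)\leqslant0$, a contradiction.

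(ii) By (F1) there is a secant sequence $(v_m)$ which is basic. Extend its coefficient functionals to a bounded sequence $(a_m)$ in $X^*$. Let $V$ be the closed span of the $v_m$. Since $X/V$ is separable, there is a bounded sequence $(b_j)$ in $X^*$ whose common kernel is $V$. Put

$$P_0(x)=\sum_m2^{-m-1}t_m\,a_m(x)^k+\sum_j2^{-j}b_j(x)^k,\qquad R_0(x)=\sum_m2^{-m}a_m(x)^{k+1}.\tag{3.2}$$

These are continuous homogeneous polynomials. The functionals $a_m,b_j$ together separate points, so $P_0(x)>0$ for $x\ne0$. Hence $f(\bar x+x)=P_0(x)-R_0(x)$ satisfies $(T_k)$. However, $f(x_m)=-2^{-m-1}t_m^{k+1}<0=f(\bar x)$. $\square$

By these two theorems, the set on which $(T_k)$ is valid always lies between $G(M)$ and $W(M)$. To identify it in $\ell_p$ we need a lemma.

**Lemma 3.3.** *Let $1<p<\infty$. A nonnegative continuous homogeneous polynomial $P$ of degree $k<2p$ on $\ell_p$ is weakly sequentially lower semicontinuous.*

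*Proof.* Suppose that $u_m\to0$ weakly and $\lim_mP(w+u_m)<P(w)$. Let $\check P$ be the symmetric $k$-linear form of $P$, so that

$$P(x+u_m)-P(x)=\sum_{j=1}^k\binom kj\check P(x^{k-j},u_m^j).$$

By separability and a diagonal argument, we may assume that for each $j$ the bounded sequence of $(k-j)$-linear forms $\check P(\,\cdot\,,u_m^j)$ converges pointwise. By (F3), the terms with $j<p$ tend to zero. Therefore

$$R(x)=\lim_mP(x+u_m)-P(x)$$

is either zero or a continuous polynomial of degree at most $k-p<p$. A second use of (F3) gives $R(x+u_m)\to R(x)$ for every $x$.

If $P+lR\geqslant0$ on $\ell_p$, then evaluating at $x+u_m$ and passing to the limit gives $P+(l+1)R\geqslant0$. Starting from $l=0$, we obtain $P+lR\geqslant0$ for all $l\in\mathbb N$. Hence $R\geqslant0$, which contradicts $R(w)<0$. $\square$

**Theorem 3.4.** *Let $X=\ell_p$ with $1<p<\infty$, let $k\geqslant2$ be even, and let $\bar x\in M$.*

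(i) *If $k<2p$, then $(T_k)$ is valid at $\bar x$ if and only if $\bar x\in W(M)$.*

(ii) *If $k\geqslant2p$, then $(T_k)$ is valid at $\bar x$ if and only if $\bar x\in G(M)$.*

*When the test is valid, it yields a strict local minimum of order $k$. When it is not, it fails for a continuous polynomial of degree $k+1$.*

*Proof.* For (i), repeat the proof of Theorem 3.2(i) with Lemma 3.3, and use Theorem 3.2(ii). For (ii), Theorems 3.1(i) and 3.2(ii) leave only the case $\bar x\in W(M)\setminus G(M)$.

In that case there is a secant sequence $v_m=w+u_m$ with $w\ne0$, where $(u_m)$ is weakly null and bounded away from zero. By (F2) we may assume that $(u_m)$ is basic and has biorthogonal functionals $a_m\in X^*$ for which $x\mapsto(a_m(x))_m$ is a bounded operator into $\ell_p$.

The closed spans of the tails of a basic sequence intersect in $\{0\}$. After dropping finitely many terms, $w$ therefore lies outside the closed span $U$ of the $u_m$. Choose $a_0\in X^*$ with $a_0(w)=1$ and $a_0|_U=0$. For $m\geqslant1$, replace $a_m$ by $a_m-a_m(w)a_0$. The operator above remains bounded, and now

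$$a_m(w)=0,\qquad a_m(v_l)=\delta_{ml},\qquad a_0(v_l)=1\qquad(m,l\geqslant1).$$

Take a bounded sequence $(b_j)$ in $X^*$ with common kernel $\mathbb Rw\oplus U$, and define $P_0,R_0$ by (3.2), with $m\geqslant1$. Since $k/2\geqslant p$,

$$P(x)=P_0(x)+\Big(a_0(x)^{k/2}-\sum_{m\geqslant1}a_m(x)^{k/2}\Big)^2$$

is a nonnegative continuous $k$-homogeneous polynomial. If $P(x)=0$, then $P_0(x)=0$ forces $x\in\mathbb Rw$, and the square then forces $x=0$. Thus $f(\bar x+x)=P(x)-R_0(x)$ satisfies $(T_k)$. The square vanishes at each $v_m$, so again $f(x_m)=-2^{-m-1}t_m^{k+1}<f(\bar x)$. $\square$

**Remark 3.5.** Theorem 3.1(i) is the argument of [10] with its compactness step taken as a hypothesis, and we claim no novelty for it. The polynomial in (3.2) adapts the classical diagonal counterexample in $\ell_2$ to an arbitrary feasible set.

**Example 3.6.** Let $X=Z=C=\ell_p$ with $1<p<\infty$, $g(x)=-x$ and $S=\{x:\|x\|\leqslant2x_1\}$, so that $M=S$. Every unit vector of $S$ has first coordinate at least $1/2$, whence $0\in W(M)$. The vectors $2^{-1/p}(e_1+e_m)$, $m\geqslant2$, show that $0\notin G(M)$. So $(T_k)$ is valid at the vertex exactly when $k<2p$.

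## 4. Necessary conditions on the set of points of validity

We now show that $G(M)$ and $W(M)$ are always small in the sense of dimension.

**Theorem 4.1.** *Let $M$ be any subset of a separable Banach space $X$.*

(i) *$G(M)$ is an $F_{\sigma\delta}$ subset of $M$.*

(ii) *$W(M)$ is covered by countably many relatively closed sets $M_j\subset M$, each of which is mapped bi-Lipschitz into some $\mathbb R^N$ by a continuous linear map. If $M$ is closed, the $M_j$ are compact. If $X$ is reflexive, their union equals $W(M)$.*

*Proof.* (i) Let $X_N$ be the span of the first $N$ terms of a dense sequence in $X$. Let $D_{i,N}$ be the set of $\bar x\in M$ such that

$$\operatorname{dist}(x-\bar x,X_N)\leqslant\|x-\bar x\|/i\quad\text{whenever }x\in M,\ \|x-\bar x\|<1/N.$$

This set is closed in $M$. We claim that $G(M)=\bigcap_i\bigcup_ND_{i,N}$.

At a point of the right-hand side every secant sequence is totally bounded, so the point is in $G(M)$. At any other point there are an index $i$ and a secant sequence $(v_N)$ with $\operatorname{dist}(v_N,X_N)>1/i$ for all $N$. Since the $X_N$ increase and have dense union, no subsequence converges.

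(ii) Let $(c_j)$ be a sequence in $X^*$ that separates points, and put $L_Nx=N(c_1(x),\dots,c_N(x))$. Let $D_N$ be the set of $\bar x\in M$ such that

$$\|x-\bar x\|\leqslant|L_N(x-\bar x)|\quad\text{whenever }x\in M,\ \|x-\bar x\|<1/N.$$

Again $D_N$ is closed in $M$. If $\bar x$ belongs to no $D_N$, there is a secant sequence with $|c_j(v_N)|<1/N$ for $j\leqslant N$. Every weak limit of a subsequence is then zero. Hence $W(M)\subset\bigcup_ND_N$.

If $X$ is reflexive and $\bar x\in D_N$, every secant sequence has a weakly convergent subsequence, and its limit $v$ satisfies $|L_Nv|\geqslant1$. In this case $W(M)=\bigcup_ND_N$.

Cover $X$ by countably many closed balls of diameter less than $1/N$ and intersect them with $D_N$. On each resulting piece, $L_N$ is bi-Lipschitz. These pieces, for all $N$, are the sets $M_j$. If $M$ is closed, each piece is complete and bounded. Its image in $\mathbb R^N$ is then compact, and so is the piece. $\square$

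**Corollary 4.2.** *Suppose that $M$ is an infinite-dimensional closed convex set, or is homeomorphic to the Hilbert cube. Then at every point of a dense $G_\delta$ subset of $M$ the test $(T_2)$ fails for some cubic polynomial.*

*Proof.* Every nonempty relatively open subset of $M$ contains topological cubes of all dimensions. Hence each $M_j$ is nowhere dense in $M$. Apply Baire's theorem and Theorem 3.2(ii). $\square$

**Remark 4.3.** The passage from a pointwise cone condition to countably many Lipschitz graphs is the classical device from the theory of contingents; see [16, Chapter IX].

**Example 4.4.** Let $X=Z=C=\ell_2$, $g(x)=-x$, and

$$M=S=\{x:0\leqslant x_{j+1}\leqslant x_j/2\text{ for all }j\}.$$

If $\bar x\in S$ has $N$th coordinate zero, then the $j$th coordinate of any unit secant at $\bar x$ lies in $[0,2^{N-j}]$ for $j\geqslant N$. Hence $\bar x\in G(M)$. The directional conditions are therefore valid on a dense subset of $S$, while by Corollary 4.2 even $(T_2)$ fails on a dense $G_\delta$ subset.

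## 5. Feasible sets with prescribed points of validity

The following converse to Theorem 4.1 is our main result.

**Theorem 5.1.** *Let $X$ be an infinite-dimensional separable Banach space and $T$ a separable metrizable space. Let $E\subset H\subset T$, and assume that*

(a) *$E$ is an $F_{\sigma\delta}$ set containing all isolated points of $T$;*

(b) *$H$ is a countable union of closed finite-dimensional subsets of $T$.*

*Then there is a homeomorphism $h$ of $T$ onto a bounded set $M\subset X$ such that*

$$G(M)=h(E),\qquad W(M)\subset h(H),$$

*and $W(M)=h(H)$ if $X$ is reflexive. If $T$ is completely metrizable and the sets in* (b) *are compact, $M$ can be chosen closed.*

The proof uses two auxiliary maps with values in spaces $\ell_1(I)$, where $I$ is countable. The first has large increments in locally finitely many coordinates. The second has increments of the same size in infinitely many coordinates, but only at prescribed points.

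**Lemma 5.2.** *For $0<\alpha<1$ there is a bounded $\alpha$-Hölder map $\sigma:\mathbb R^N\to\ell_1(I)$ such that*

$$\|\sigma(y)-\sigma(z)\|_\infty\geqslant\tfrac12\min\{1,|y-z|^\alpha\}\qquad(y,z\in\mathbb R^N),\tag{5.1}$$

*and on each bounded set all but finitely many coordinates of $\sigma$ vanish identically.*

*Proof.* Define $\gamma:\mathbb R\to\ell_1(\mathbb Z)$ by $\gamma_i(s)=\max\{0,1-|s-i|\}$. This map is $2$-Lipschitz, and $\|\gamma(s)\|_1=1$.

Let $s\leqslant s'$ and $s\in[i,i+1]$. If $s'\leqslant i+2$, the absolute increments of $\gamma_i$ and $\gamma_{i+2}$ add up to $s'-s$. If $s'>i+2$, those of $\gamma_i$ and $\gamma_{i+1}$ add up to $1$. Hence $\|\gamma(s)-\gamma(s')\|_\infty\geqslant\frac12\min\{1,|s-s'|\}$. With $\xi$ as in (F5), take $\sigma=(\gamma\circ\xi_1,\dots,\gamma\circ\xi_{N'})$. $\square$

**Lemma 5.3.** *Let $0<\alpha<1$, let $D\subset\mathbb R^N$, and let $\Lambda\subset\mathbb R^N$ be an $F_{\sigma\delta}$ set. There is a bounded $\alpha$-Hölder map $u:\mathbb R^N\to\ell_1(I)$ with the following properties.*

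(i) *If $y\in\Lambda$, then $\|u(z)-u(y)\|_1=o(|z-y|^\alpha)$ as $z\to y$.*

(ii) *If $y\notin\Lambda$ is an accumulation point of $D$, there are $c>0$, points $z_\nu\in D\setminus\{y\}$ tending to $y$, and distinct indices $i_\nu$ such that*

$$|u_{i_\nu}(z_\nu)-u_{i_\nu}(y)|\geqslant c|z_\nu-y|^\alpha.$$

*Proof.* A *tent* of scale $s\in\{1,\frac12,\frac14,\dots\}$ and centre $w\in\frac s4\mathbb Z^N$ is the function

$$\psi(y)=s^\alpha\max\{0,1-|y-w|/s\}.$$

Its *base* is the open set where it is positive. A point lies in at most $8^N$ bases of each scale. Summing over all tents, we obtain a constant $K=K(N,\alpha)$ such that $\sum_\psi\psi(y)\leqslant K$ and

$$\sum_\psi|\psi(y)-\psi(z)|\leqslant2\cdot8^N\sum_ss^\alpha\min\{1,|y-z|/s\}\leqslant K|y-z|^\alpha.\tag{5.2}$$

Call a tent *active* if there are $z,z'\in D$ within distance $5s$ of its centre with $\psi(z)-\psi(z')\geqslant s^\alpha/2$. Let $D'$ be the closed set of accumulation points of $D$.

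Every $y\in D'$ lies in the bases of active tents of arbitrarily small scale. Indeed, take $z'\in D\setminus\{y\}$ close to $y$, and a scale $s$ with $2s\leqslant|z'-y|<4s$. Choose a centre $w$ and a point $z\in D$, both within $s/4$ of $y$. Then $\psi(y)>0$, $\psi(z)\geqslant s^\alpha/2$ and $\psi(z')=0$.

Suppose first that $\Lambda=\bigcup_j\Gamma_j$, where the $\Gamma_j$ are closed and increasing. Put $\lambda_j=\min\{1,\operatorname{dist}(\cdot,\Gamma_j)\}$, with $\lambda_j=1$ if $\Gamma_j$ is empty. For each $j$ we choose a family $\mathcal T_j$ of active tents such that:

1. their bases cover $D'\setminus\Gamma_j$;
2. a tent in $\mathcal T_j$ of scale $s$ satisfies $s\leqslant2^{-j}\lambda_j^2$ throughout its base;
3. each point outside $\Gamma_j$ has a neighbourhood meeting only finitely many of their bases.

To do so, set $\omega(y)=|y|+1/\lambda_j(y)$ outside $\Gamma_j$. For each integer $l\geqslant1$, the set $\{y\in D'\setminus\Gamma_j:l\leqslant\omega(y)\leqslant l+1\}$ is compact. Cover it by finitely many bases of active tents, so small that property 2 holds and $\omega>l-1$ on them. Let $\mathcal T_j$ consist of these tents for all $l$.

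Let $I=\bigcup_j\mathcal T_j$, each tent being counted once, and put $u=(\psi)_{\psi\in I}$. By the estimates above, $u$ is bounded by $K$ and is $\alpha$-Hölder with constant $K$.

Let $y\in\Lambda$, and let $j_0$ be the least index with $y\in\Gamma_{j_0}$. By property 3, the tents of the families $\mathcal T_j$ with $j<j_0$ contribute $O(|z-y|)$ to $\|u(z)-u(y)\|_1$. By property 2, every other tent in $I$ vanishes at $y$, and it can be positive at $z$ only if $s\leqslant|z-y|^2$. These tents contribute at most

$$8^N\sum_{s\leqslant|z-y|^2}s^\alpha=O(|z-y|^{2\alpha}).$$

This proves (i).

Let $y\in D'\setminus\Lambda$. For each $j$, the point $y$ lies in the base of an active tent $\psi\in\mathcal T_j$ of scale $s\leqslant2^{-j}$. One of the two points witnessing that $\psi$ is active, say $z_j$, satisfies

$$|\psi(z_j)-\psi(y)|\geqslant s^\alpha/4,\qquad0<|z_j-y|\leqslant6s.$$

The scales tend to zero, so the tents are distinct along a subsequence. This proves (ii).

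In general, write $\Lambda$ as an intersection of $F_\sigma$ sets $\Lambda^{(l)}$, and let $u^{(l)}$ be the map just constructed for $\Lambda^{(l)}$. Put $u=(2^{-l}u^{(l)})_{l\geqslant1}$ on the disjoint union of the index sets. As $K$ does not depend on $l$, this map is bounded and $\alpha$-Hölder, and (i) follows by dominated convergence. Property (ii) follows by using any $l$ with $y\notin\Lambda^{(l)}$. $\square$

*Proof of Theorem 5.1.* **Step 1: definition of $h$.** By (F4), write $H=\bigcup_kH_k$, where $\emptyset=H_0\subset H_1\subset\cdots$ are closed and finite-dimensional. Let $\eta=(\eta_k)_{k\geqslant1}$ embed $T$ in $\mathbb R^{\mathbb N}$. Under the additional hypotheses of the last assertion, take the $H_k$ compact and $\eta(T)$ closed.

By (F4) and Tietze's theorem, there is a continuous map $\theta_k$ from $T$ to a Euclidean space whose restriction to $H_k$ is an embedding. Give $T$ the compatible metric

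$$d(a,b)=\sum_{k\geqslant1}2^{-k}\min\{1,|\eta_k(a)-\eta_k(b)|+|\theta_k(a)-\theta_k(b)|\}.$$

Let $\rho_k=\operatorname{dist}(\cdot,H_k)$, with $\rho_k=1$ if $H_k$ is empty. Thus $1=\rho_0\geqslant\rho_1\geqslant\cdots$. Put

$$\varphi_k=(\eta_j,\theta_j,\rho_j)_{1\leqslant j\leqslant k}:T\to\mathbb R^{N_k}.$$

These maps have the property

$$a\in H_k,\quad\varphi_k(b_\nu)\to\varphi_k(a)\quad\Longrightarrow\quad b_\nu\to a.\tag{5.3}$$

Indeed, $\rho_k(b_\nu)\to0$, so there are $b'_\nu\in H_k$ with $d(b_\nu,b'_\nu)\to0$. As $\theta_k$ is uniformly continuous for $d$, we get $\theta_k(b'_\nu)\to\theta_k(a)$. Hence $b'_\nu\to a$ and $b_\nu\to a$.

In particular, $\varphi_k|_{H_k}$ is an embedding. There is therefore an $F_{\sigma\delta}$ set $\Lambda_k\subset\mathbb R^{N_k}$ such that a point $a\in H_k$ belongs to $E$ exactly when $\varphi_k(a)\in\Lambda_k$.

Apply Lemmas 5.2 and 5.3 with $\alpha=\alpha_k=1/(k+1)$, $D=\varphi_k(T)$ and $\Lambda=\Lambda_k$, and call the resulting maps $\sigma^k$ and $u^k$. Let $\Phi^k:\mathbb R^{N_k}\to\ell_1(I_k)$ be a positive multiple of $(\sigma^k,u^k)$ with $\|\Phi^k\|_1\leqslant1$ everywhere. Define

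$$\Psi^k(a)=2^{-k}\rho_{k-1}(a)\,\Phi^k(\varphi_k(a)),\qquad\Psi=(\Psi^k)_{k\geqslant1}.$$

Then $\Psi$ is a bounded continuous map into $\ell_1(I)$, where $I$ is the disjoint union of the $I_k$.

Index a normalized basic sequence $(e_i)$ of $X$ by $I$, and let $e_i^*$ be uniformly bounded extensions of its coefficient functionals. Set

$$h(a)=\sum_{i\in I}\Psi_i(a)e_i,\qquad M=h(T).$$

For some $\kappa>0$ and all $a,b\in T$,

$$\kappa\|\Psi(b)-\Psi(a)\|_\infty\leqslant\|h(b)-h(a)\|\leqslant\|\Psi(b)-\Psi(a)\|_1.\tag{5.4}$$

In particular, $h$ is bounded and continuous.

**Step 2: $h$ is an embedding.** Suppose that $h(b_\nu)$ converges in $X$. By (5.4), each sequence $\Psi^k(b_\nu)$ is Cauchy for $\|\cdot\|_\infty$. If $\rho_{k-1}(b_\nu)$ has a positive limit, then $\Phi^k(\varphi_k(b_\nu))$ is Cauchy as well. By (5.1), $\varphi_k(b_\nu)$ then converges, and so does its coordinate $\rho_k(b_\nu)$. Since $\rho_0=1$, induction shows that

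$$\varphi_k(b_\nu)\text{ converges for every }k,\quad\text{or}\quad\rho_k(b_\nu)\to0\text{ for some }k.\tag{5.5}$$

If the limit of $h(b_\nu)$ is $h(a)$, the same induction gives $\varphi_k(b_\nu)\to\varphi_k(a)$ for every $k$ with $a\notin H_{k-1}$. For $a\in H$, choose $k$ with $a\in H_k\setminus H_{k-1}$; then (5.3) gives $b_\nu\to a$. For $a\notin H$, we get $\eta(b_\nu)\to\eta(a)$, and again $b_\nu\to a$. Thus $h$ is injective and has a continuous inverse.

If $\eta(T)$ is closed and the $H_k$ are compact, either alternative in (5.5) yields a convergent subsequence of $(b_\nu)$. So $M$ is closed in that case.

**Step 3: increments of $h$.** Fix $a\in T$, let $b\to a$ with $b\ne a$, and write

$$\delta_k=|\varphi_k(b)-\varphi_k(a)|,\qquad v(b)=\frac{h(b)-h(a)}{\|h(b)-h(a)\|}.$$

By Step 2, the secant sequences at $h(a)$ are the sequences $v(b_\nu)$ with $b_\nu\to a$ and $b_\nu\ne a$. We have $\delta_k\leqslant\delta_{k+1}$, and $\delta_k\to0$ for each $k$. Constants below may depend on $a$ and $k$.

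Since $|\rho_{k-1}(b)-\rho_{k-1}(a)|\leqslant\delta_k$, we have, in the norm of $\ell_1$,

$$\Psi^k(b)-\Psi^k(a)=2^{-k}\rho_{k-1}(a)\big[\Phi^k(\varphi_k(b))-\Phi^k(\varphi_k(a))\big]+O(\delta_k).\tag{5.6}$$

In particular, $\|\Psi^k(b)-\Psi^k(a)\|_1=O(\delta_k^{\alpha_k})$.

Let $J_k\subset I_k$ be the finite set of coordinates of $\sigma^k$ that do not vanish identically on the unit ball around $\varphi_k(a)$. If $a\notin H_{k-1}$, then (5.1) and (5.6) give $c>0$ such that

$$\max_{i\in J_k}|e_i^*(h(b)-h(a))|\geqslant c\,\delta_k^{\alpha_k}\quad\text{for }b\text{ near }a.\tag{5.7}$$

**Step 4: points outside $H$.** Let $a\notin H$. Then (5.7) holds for every $k$. Using it with $k+1$, we obtain

$$\frac{\|\Psi^k(b)-\Psi^k(a)\|_1}{\|h(b)-h(a)\|}=O\big(\delta_{k+1}^{\alpha_k-\alpha_{k+1}}\big)\to0;$$

when $\delta_{k+1}=0$, the numerator is zero. Hence $e_i^*(v(b))\to0$ for every $i$. A weak limit of a secant sequence lies in the closed span of the $e_i$, so it must be zero. By (a), the point $a$ is not isolated, so secant sequences exist. Therefore $h(a)\notin W(M)$.

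**Step 5: points of $H$.** Let $a\in H_k\setminus H_{k-1}$. By (5.3), $\delta_k>0$ for $b\ne a$.

The blocks $\Psi^j$ with $j<k$ have increments $O(\delta_k^{\alpha_j})=o(\delta_k^{\alpha_k})$. For $j>k$ we have $\Psi^j(a)=0$ and

$$\|\Psi^j(b)\|_1\leqslant2^{-j}\rho_k(b)\leqslant2^{-j}\delta_k.$$

Together with (5.6), this gives, in $\ell_1(I)$,

$$\Psi(b)-\Psi(a)=2^{-k}\rho_{k-1}(a)\big[\Phi^k(\varphi_k(b))-\Phi^k(\varphi_k(a))\big]+o(\delta_k^{\alpha_k}).\tag{5.8}$$

By (5.4), (5.7) and (5.8), $\|h(b)-h(a)\|$ lies between two positive multiples of $\delta_k^{\alpha_k}$ for $b$ near $a$. Hence $\max_{i\in J_k}|e_i^*(v(b))|$ stays away from zero, and no secant sequence is weakly null. If $X$ is reflexive, it follows that $h(a)\in W(M)$.

Suppose that $a\in E$. By Lemma 5.3(i), the $u^k$-part of (5.8) is $o(\delta_k^{\alpha_k})$. The distance from $v(b)$ to the finite-dimensional space $\operatorname{span}\{e_i:i\in J_k\}$ therefore tends to zero. Thus $h(a)\in G(M)$.

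Suppose that $a\notin E$. Then $a$ is not isolated. Since $\delta_k>0$ for $b\neq a$, the point $\varphi_k(a)$ is an accumulation point of $\varphi_k(T)$, and it lies outside $\Lambda_k$. Write the points given by Lemma 5.3(ii) as $z_\nu=\varphi_k(b_\nu)$. Then $b_\nu\ne a$, and $b_\nu\to a$ by (5.3). By (5.8), there are distinct indices $i_\nu$ with

$$\liminf_\nu|e^*_{i_\nu}(v(b_\nu))|>0.$$

If a subsequence of $v(b_\nu)$ converged in norm to $v$, then along it

$$|e^*_{i_\nu}(v(b_\nu))|\leqslant|e^*_{i_\nu}(v)|+\sup_i\|e_i^*\|\,\|v(b_\nu)-v\|\to0,$$

because the coefficients of a vector with respect to a normalized basis tend to zero. This contradiction shows that $h(a)\notin G(M)$. Steps 4 and 5 give all the assertions about $G(M)$ and $W(M)$. $\square$

Combining the necessary and the sufficient conditions, we obtain the characterization announced in the abstract.

**Corollary 5.4.** *Let $X$ be an infinite-dimensional separable Banach space and $T$ a separable metrizable space.*

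(i) *Let $E\subset T$. There is an embedding $h:T\to X$ such that the directional conditions for $M=h(T)$ are valid exactly on $h(E)$ if and only if $E$ is an $F_{\sigma\delta}$ set, contains the isolated points of $T$, and is covered by countably many closed finite-dimensional subsets of $T$.*

(ii) *The following are equivalent:*

- *$T$ is homeomorphic to a set $M\subset X$ at every point of which the directional conditions are valid;*
- *$T$ is homeomorphic to a set $M\subset X$ at every point of which $(T_2)$ implies local minimality for all continuous cubic polynomials;*
- *$T$ is a countable union of closed finite-dimensional subsets.*

*If $T$ is completely metrizable, both statements remain true when $M$ is required to be closed and the finite-dimensional subsets are required to be compact.*

*Proof.* By Theorem 3.1, the set of points of validity is $G(M)$. So (i) follows from Theorems 4.1 and 5.1. In (ii), the first statement implies the second, since $(T_2)$ implies $(A_2)$. The second gives $W(M)=M$ by Theorem 3.2, and hence the third by Theorem 4.1. The third implies the first by Theorem 5.1 with $E=H=T$. The same theorems cover closed sets $M$. $\square$

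**Remark 5.5.** Multiscale sums of tents, as in (5.2), go back to Assouad [2]. The vanishing of all later blocks on $H_k$ follows the idea of the Nagata–Smirnov embedding of strongly countable-dimensional spaces into finitely supported sequences; see [5, Chapter 5]. Corollary 5.4(i) is in the spirit of Zahorski's description [17] of sets of nondifferentiability. The corollary classifies topological types. For a particular feasible set, validity depends on the embedding and is decided by Section 3.

**Example 5.6.** Let $X$ be an infinite-dimensional separable Banach space.

(a) Let $T$ be the one-point compactification of the disjoint union of the cubes $[0,1]^N$, $N\geqslant1$, and take $E=H=T$. We obtain a compact feasible set of infinite covering dimension on which Theorems 4.1 and 4.2 of [10] hold at every point. By Corollary 4.2, no copy of the Hilbert cube has this property.

(b) The space of irrational numbers has dimension zero but is not a countable union of compact sets. Hence every closed copy of it in $X$ contains a point at which $(T_2)$ fails for a cubic polynomial.

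(c) Let $X=\ell_p$ with $1<p<\infty$, and take $T=H=[0,1]$ and $E=\emptyset$. Theorem 5.1 gives an arc $M$ with $W(M)=M$ and $G(M)=\emptyset$. By Theorem 3.4, the test $(T_k)$ is valid at every point of this arc if $k<2p$, and at no point if $k\geqslant2p$. In Hilbert space, the second derivative test is thus valid along the whole arc, while the fourth derivative test fails at each of its points.
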